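# On the fluctuations of the maximal multivariate spacing under Kakutani sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points are added one at a time to the $d$-dimensional flat torus, each at a random position in the largest convex set of a given shape that avoids the earlier points. The position within this set has a fixed density that is bounded away from zero and infinity. For every $d\ge1$, we prove a second-order limit theorem for the maximal spacing and for smooth linear statistics of the first $n$ points. After removal of the first-order term and of finitely many power terms with random coefficients, the remainder has a nondegenerate normal limit on the scale $\sqrt n$, up to a possible logarithmic factor. The case $d=1$ shows that the power terms cannot be omitted in general. We do not decide whether they vanish for a given shape when $d\ge2$.

*Keywords.* Multivariate spacings; Kakutani's splitting procedure; central limit theorem; coupling; quasi-compact operator

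*2020 AMS classification:* 60D05, 60F05, 62G30.

## 1 Introduction and main result

Let $A\subset\mathbb R^d$ be an open bounded convex set of volume one, and let $\mathbb T=\mathbb R^d/\mathbb Z^d$. We regard points $X_1,\dots,X_n\in\mathbb T$ as a periodic subset of $\mathbb R^d$. A *gap* of size $r$ is a set $x+rA$ that contains none of them. If $\Delta_n$ is the largest size of a gap, then $V_n=\Delta_n^d$ is the *maximal spacing*.

For independent uniform points in a bounded region, Janson [7] proved that $nV_n-\log n-(d-1)\log\log n$ has a Gumbel limit. Henze [5] used an acceptance-rejection coupling to show that the test based on $V_n$ is consistent against each density that is at most $1-\varepsilon$ on some ball. For independent points, a small maximal spacing is thus evidence of uniformity. We ask how uniform a sample is if it is *built* to keep $V_n$ small, and how $V_n$ then fluctuates.

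Let $q$ be a probability density on $A$ with $0<q_-\le q\le q_+<\infty$. Start with $n_0\ge1$ i.i.d. points having a bounded density $f$ on $\mathbb T$. For $n\ge n_0$, take a maximal gap $x_n+\Delta_nA$ and put
$$X_{n+1}=x_n+\Delta_nY_{n+1}\pmod{\mathbb Z^d},$$
where $Y_{n+1}$ has density $q$ and is independent of the past. Ties between maximal gaps are broken by the translation-invariant rule of Section 2.1.

For $d=1$ and $q\equiv1$, this is Kakutani's splitting procedure. Van Zwet [17] and Lootgieter [9] proved Kakutani's conjecture that the points are equidistributed, and $nV_n\to2$ almost surely [9, 14]. Pyke and van Zwet [15] obtained the second-order theory, including
$$\sqrt n\,(nV_n-2)\xrightarrow{\mathcal D}\mathrm N(0,16\log2-10).\tag{1.1}$$
See [2] for rates of convergence. For other splitting laws, Janson and Neininger [8] found that normal limits can give way to random oscillations. Iksanov, Kolesko and Meiners [6] derived full expansions for general branching processes, and their result is the model for the form of our theorem.

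This theory rests on the fact that subintervals evolve independently. The multivariate procedures in [1, 8, 16] split the cells of a partition and so keep a tree structure. Multivariate spacings overlap, and there is no such structure. For the related greedy packing designs, the order of magnitude of the largest gap is known [13], but we are not aware of a fluctuation theorem for overlapping gaps. Our main result provides one in every dimension. Integrals without a domain are taken over $\mathbb T$.

**Theorem 1.1.** *There are constants $\theta\ge1$, $\sigma>0$, $\varepsilon>0$ and $\beta\in\{0,\frac12,\frac32,\frac52,\dots\}$, and a finite, possibly empty, list of distinct pairs $(\lambda_j,l_j)\in\mathbb C\times\mathbb N_0$ with $\frac12\le\operatorname{Re}\lambda_j<1$. They depend only on $A$ and $q$, and the following holds for each real $\varphi\in C^d(\mathbb T)$.*

*(a) Almost surely, $nV_n=\theta+O(n^{-\varepsilon})$ and $n^{-1}\sum_{i\le n}\varphi(X_i)=\int\varphi+O(n^{-\varepsilon})$.*

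*(b) There are square integrable random variables $W_j(\varphi)$, linear in $\varphi$ and not depending on $n$, such that*
$$\sum_{i=1}^n\varphi(X_i)=\frac{\theta}{V_n}\int\varphi+\sum_jW_j(\varphi)\,V_n^{-\lambda_j}|\log V_n|^{l_j}+\sqrt n\,(\log n)^\beta Z_n(\varphi),\tag{1.2}$$
*where $Z_n(\varphi)\xrightarrow{\mathcal D}\mathrm N\big(0,\sigma^2\int\varphi^2\big)$. The convergence is mixing, i.e., it persists after conditioning on any event of positive probability.*

By linearity, the finite-dimensional distributions of $Z_n$ converge to those of white noise. The choice $\varphi=1$ describes the maximal spacing.

**Corollary 1.2.** *(a) If all $W_j(1)$ vanish almost surely, then*
$$\sqrt n(\log n)^{-\beta}(nV_n-\theta)\xrightarrow{\mathcal D}\mathrm N(0,\theta^2\sigma^2).$$

*(b) Otherwise, let $(\lambda,l)$ be the lexicographically largest pair $(\operatorname{Re}\lambda_j,l_j)$ with $\mathbb P(W_j(1)\ne0)>0$. If $\lambda>\frac12$, then*
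$$n^{1-\lambda}(\log n)^{-l}(nV_n-\theta)=\Phi(\log n)+o_{\mathbb P}(1),$$
*where $\Phi$ is a finite trigonometric sum with random coefficients, not all of which vanish almost surely.*

*(c) In every case, $\sqrt n(nV_n-\theta)$ does not tend to zero in probability. Neither does $n^{-1/2}\sum_{i\le n}(\varphi(X_i)-\int\varphi)$ for nonconstant $\varphi\in C^d(\mathbb T)$.*

## 2 Proof of Theorem 1.1

We view the configuration on the scale of its largest gap, which gives a Markov process in logarithmic time. The main step is to show that its transition operators are quasi-compact, with an essential spectral radius below the threshold for normal fluctuations.

Distances refer to the maximum norm. We write $B_R=[-R,R]^d$ and $Q=[0,1]^d$, and assume without loss of generality that $B_a\subset A\subset B_b$, where $a\le1\le b$. The letter $C$ denotes constants that may change from line to line.

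### 2.1 An acceptance-rejection coupling

A *configuration* is a nonempty, locally finite, $\ell\mathbb Z^d$-periodic set $F$, together with its period $\ell$. We identify it with a finite subset of $\mathbb T_\ell=\mathbb R^d/\ell\mathbb Z^d$ and write $\Delta(F)$ for its largest gap size.

The *radius* $\rho(Z)$ of a finite set $Z$ is the least $r$ such that $Z\subset x+r\overline A$ for some $x$. We call $Z$ *critical* if it has at least two points and all its proper subsets have smaller radius. By Helly's theorem, a critical set has at most $d+1$ points. Its *zone* is the union of all sets $x+\rho(Z)\overline A$ that contain it. The zone is compact and connected, and its diameter is at most $4b\rho(Z)$.

**Proposition 2.1.** *(a) The closure of each maximal gap of $F$ contains a critical set $Z\subset F$ with $\rho(Z)=\Delta(F)$.*

*(b) For Lebesgue almost every finite sequence of points, distinct critical subsets have distinct radii.*

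*(c) If $2\le k\le d+1$ and $I\subset[0,1]$ is an interval, then $\{(z_2,\dots,z_k):\rho(\{0,z_2,\dots,z_k\})\in I\}$ has measure at most $C|I|$.*

*Proof.* (a) Let $x+\Delta A$ be a maximal gap, and let $Z_0$ consist of the points of $F$ on its boundary. If $\rho(Z_0)<\Delta$, then $Z_0\subset x'+\Delta A$ for some $x'$. By convexity of the gauge of $A$, a small shift of the gap in the direction $x-x'$ moves all of $Z_0$ out of its closure. The gap could then be enlarged. Hence $\rho(Z_0)=\Delta$, and we take a minimal subset of this radius.

(b) Let $Z,Z'$ be critical and $z\in Z\setminus Z'$. With the other points fixed, $z\mapsto\rho(Z)$ is convex with minimum $\rho(Z\setminus\{z\})$. Its level sets above the minimum are null sets.

(c) By homogeneity, the set $\{\rho\le r\}$ has measure proportional to $r^{d(k-1)}$. ∎

The tie-breaking rule is as follows. Choose uniformly one of the finitely many sets $Z$ in (a), counted modulo the period. Among the maximal gaps $x+\Delta(F)A$ whose closure contains $Z$, take the one with the lexicographically smallest $x$. We say that the step has size $\Delta(F)$ and *uses* $Z$ and its periodic copies. The rule commutes with translations and dilations.

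Let $\Pi$ be a unit rate Poisson process on $\mathbb T_\ell\times(0,\infty)$, independent of the initial configuration $F$. Start with the function $H=0$ on $\mathbb T_\ell$. If the next point is to have density $q^*$, replace $H$ by $H+\xi q^*$, where $\xi$ is the least number for which the graph reaches a new point $(y,h)$ of $\Pi$, and insert $y$.

This is the soft local time method of Popov and Teixeira. By [12, Proposition 4.1], $y$ has density $q^*$, and the remaining points, with heights measured from the new graph, form a unit rate Poisson process independent of $(y,\xi)$. The construction therefore realizes our procedure. Let $G_r$ be the configuration at the first time at which $\Delta\le r$.

**Proposition 2.2.** *Let $\Delta(F)\le r_0\le\ell/a$. There are sets $\Xi_r$, defined from $\Pi$ and $r_0$ in a translation-covariant way, such that $G_r\subset F\cup\Xi_r$. Whether $y\in\Xi_r$ depends only on $\Pi$ over $y+B_{4br_0}$. For some $C_0=C_0(A,q)$ and all measurable $\phi\ge0$ on $\mathbb T_\ell^k$,*
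$$\mathbb E\sum_{z_i\in\Xi_{r_i}\text{ distinct}}\phi(z_1,\dots,z_k)\le k!\prod_{i=1}^k(C_0r_i^{-d})\int_{\mathbb T_\ell^k}\phi .\tag{2.1}$$

*Proof.* Let $\mathcal C(y,u)$ consist of the cubes of the grid $y+au\mathbb Z^d$ that lie in $y+B_{4bu}$. Let $(y_c,h_c)$ be the lowest point of $\Pi$ over the cube $c$.

A gap of size in $(u,2u]$ that contains $y$ contains some $c\in\mathcal C(y,u)$. The corresponding step raises $H(y)$ by at most $C$ times as much as $H(y_c)$, because $q_-\le q\le q_+$ and the gap covers each point of the torus a bounded number of times. Since $c$ was empty before the step, $H(y_c)\le h_c$ after it. Thus, until $G_r$ is reached,
$$H(y)\le\widehat H_r(y):=C\sum_{j\ge0:\,2^jr<r_0}\ \sum_{c\in\mathcal C(y,2^jr)}h_c .$$
Put $\Xi_r=\{y:(y,h)\in\Pi,\ h\le\widehat H_r(y)\}$.

Adding points to $\Pi$ can only decrease $\widehat H_r$. By Mecke's formula, the left side of (2.1) is therefore at most $\int\phi(z)\,\mathbb E\prod_i\widehat H_{r_i}(z_i)\,dz$. Since $h_c$ is exponential with rate $|c|$, we have $\|\widehat H_r(y)\|_k\le(k!)^{1/k}C_0r^{-d}$. Hölder's inequality gives (2.1). In particular $\Xi_r$ is finite, so $G_r$ is reached. ∎

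Let $\mathcal S$ be the space of configurations with $\Delta\le1$ and period at least $20b$. For starts in $\mathcal S$ we take $r_0=1$. Put $\kappa=8C_0$.

A measure on $\mathcal S$ that is concentrated on one period is *regular in $D\subset\mathbb R^d$* if its mass is at most one and, for each $k\ge 1$, its $k$th factorial moment measure on the image of $D$ in the torus is at most $k!\kappa^k$ times Lebesgue measure. It is *regular* if this holds for $D=\mathbb R^d$. We use the symbol $\mathbb E$ even if the mass is less than one.

Suppose that the law of $F$ is regular in $D$. Let each $\Sigma_i$ be either $F$, with weight $w_i=\kappa$, or $F\cup\Xi_{r_i}$, with weight $w_i=\kappa+C_0r_i^{-d}$. Independence and (2.1) give, for $\phi\ge0$ on the image of $D^k$,
$$\mathbb E\sum_{z_i\in\Sigma_i\text{ distinct}}\phi(z_1,\dots,z_k)\le k!\,w_1\cdots w_k\int_{D^k}\phi .\tag{2.2}$$

For the process of Section 1, let $N_t=\min\{n\ge n_0:\Delta_n\le e^{-t}\}$ and $F_t=e^t\{X_1,\dots,X_{N_t}\}$. Let $\mathcal F_t$ be the history up to step $N_t$. Proposition 2.2 with $r_0=1/a$ bounds the factorial moment densities of $F_t$ by $k!(C_0+e^{-dt}n_0\sup f)^k$. So there is $t_0\ge1$ such that $F_t$ and its translates have regular laws on $\mathcal S$ for all $t\ge t_0$.

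### 2.2 The range of influence

As in random sequential packing [11], influence travels along chains of overlapping steps. Here it can only travel fast if many nearby critical sets have almost the same radius.

Fix an integer $m\ge34d+1$, and put $p=(m-1-2d)/4\ge8d$, $L=9bm$ and $R_m=(28L)^2$. Constants may depend on $m$. For $R\ge R_m$ and $j\ge0$, divide $(2^{-j-1},2^{-j}]$ into $n_j=\lceil(2^jR)^{1/2}\rceil$ intervals of equal length, called *slices*. A *chain* consists of such a slice and of $m$ disjoint critical subsets of $F\cup\Xi_{2^{-j-1}}$ with radii in the slice, whose union has diameter at most $2L2^{-j}$.

Suppose that the law of $F$ is regular in $B_R$ and that $\ell>4R$. By (2.2) and Proposition 2.1(c), applied after dilation by $2^j$, the expected number of chains in $B_R$ is at most
$$C\sum_{j\ge0}n_j\,(2^jR)^d\,n_j^{-m}\le CR^{-2p}.\tag{2.3}$$

If $\ell>4R$, let $\chi_R$ be the indicator of the following event: no chain lies in $B_{3R/4}\setminus B_{R/4}$, and distinct critical sets formed from points of $F$ and locations of $\Pi$ in $B_R$ have distinct radii. It depends only on $(F,\Pi)$ over $B_R$. If $\ell\le4R$, put $\chi_R=1$. We write $\chi_R(x)$ for the same quantity with the origin moved to $x$.

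**Proposition 2.3.** *Consider two runs with starts in $\mathcal S$ and periods greater than $4R$. If their inputs $(F,\Pi)$ agree over $B_R$ and $\chi_R=1$, then their configurations $G_r$ agree in $B_{R/2}$ for every $r$.*

*Proof.* We go through the slices in decreasing order. Suppose that the configurations and the functions $H$ agree on $B_S$, $S\le3R/4$, at the beginning of a slice in $(u/2,u]$, where $u=2^{-j}$. We show that they agree on $B_{S-Lu}$ throughout the slice. Starting from $S=3R/4$, this suffices, because $\sum_jn_jL2^{-j}\le7L\sqrt R\le R/4$.

Form the union of the zones of all sets used during the slice by either run. Let $O$ be a component that meets $B_{S-Lu}$. If $O\not\subset B_S$, then $O$ contains a point $w\in\partial B_{S-Lu}$ and meets each sphere $w+\partial B_{9bui}$, $0\le i<m$. Choose one zone meeting each sphere. These zones are disjoint and lie in $w+B_{Lu}\subset B_{3R/4}\setminus B_{R/4}$. They yield a chain, which is impossible. Hence $O\subset B_S$.

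The critical sets belonging to $O$ have distinct radii, and we treat them in decreasing order. The only steps of size $\rho(Z)$ that affect $O$ are those that use $Z$. Such steps occur exactly as long as $Z$ is present and lies in the closure of a gap of size $\rho(Z)$. They are determined by the state over the zone of $Z$ and change nothing outside the copies of this zone. By induction, both runs act identically on $O$. ∎

### 2.3 The transition operators

For $F\in\mathcal S$, put $P_tg(F)=\mathbb E_F\,g(e^tG_{e^{-t}})$. These operators form a Markov semigroup.

From now on, $R$ and $R_0$ range over $\{1,2,4,\dots\}$. A Borel function $g:\mathcal S\to\mathbb C$ is *$R$-local* if $g(F)=g(F')$ whenever both periods exceed $4R$ and $F\cap B_R=F'\cap B_R$. For such periods, $g$ is then a Borel function of $F\cap B_R$, by Lusin's separation theorem. For a random field $\zeta$, put
$$[\zeta]=\mathbb E|\zeta(0)|+\Big\|\int_Q|\zeta(x)|\,dx\Big\|_2 .$$
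For $R$-local $g$, let $|g|_R$ be the supremum of $[g(F-\cdot)]$ over all laws of $F$ that are regular in $B_{2R}$.

We identify functions that agree almost everywhere for each regular measure. Let $\mathcal B$ consist of the functions for which
$$\|g\|=\inf\Big\{\sum_RR^d|g_R|_R:\ g=\sum_Rg_R,\ g_R\text{ is $R$-local}\Big\}<\infty .$$
As a quotient of an $\ell^1$-sum of Banach spaces by a closed subspace, $\mathcal B$ is a Banach space. Let $\mathcal B_0$ be the closure of the bounded local functions. Neither space depends on $m$.

Given an $R_0$-local $g$ and $t\ge3$, we write
$$s=2R_0e^{-t},\qquad\zeta(x)=g\big(e^t(G_{e^{-t}}-x)\big),\qquad\iota(x)=\mathbf 1\{F\cap(x+B_s)\ne\emptyset\},$$
and we call $R$ *admissible* if $R\ge\max(R_m,16s)$.

**Proposition 2.4.** *Let $R$ be admissible, and let the law of $F$ be regular in $B_{2R}$. Then*
$$[\zeta]\le C|g|_{R_0},\qquad[\zeta(1-\chi_R)]\le CR^{-p}|g|_{R_0},\qquad[\zeta\iota]\le Cs^d|g|_{R_0}\ \text{ if }s\le1,$$
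*where $C$ depends only on $A$, $q$ and $m$.*

*Proof.* Cover $Q$ by the cubes $v+e^{-t}Q$ with $v\in Q\cap e^{-t}\mathbb Z^d$. There are at most $Ce^{dt}$ of them. Let $\bar\zeta_v$ be the average of $|\zeta|$ over such a cube.

For a random variable $Y\ge0$, consider the measure $\mu_Y=\mathbb E[Y;\,e^t(G_{e^{-t}}-v)\in\cdot\,]$. If $\mu_Y/c$ is regular in $B_{2R_0}$, then
$$\mathbb E\,Y|\zeta(v)|\le c\,|g|_{R_0},\qquad\mathbb E\,Y\bar\zeta_v^2\le c\,|g|_{R_0}^2 .\tag{2.4}$$
The factorial moments of $\mu_Y$ in $B_{2R_0}$ involve the points in the window $v+B_s$. After dilation, each of them has weight $\kappa e^{-dt}+C_0\le\kappa/4$ in (2.2). So (2.4) holds with $Y=c=1$, and Minkowski's inequality gives the first bound. The same computation shows that $P_t$ preserves regular measures.

For the second bound we may assume $\ell>4R$. Let $Y$ be the number of chains in $B_R\setminus B_{R/8}$. By Proposition 2.1(b), almost everywhere $1-\chi_R(x)\le\mathbf 1\{Y\ge1\}$ for all $x\in Q$. The $k'\le m(d+1)$ points of a chain lie outside the window. Apply (2.2) to these points and $k$ window points, and use $(k+k')!\le2^{k+k'}k!\,k'!$. Summing as in (2.3), we obtain (2.4) with $c=CR^{-2p}$, and the second bound follows.

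For the third bound, let $N=\#(F\cap B_3)$, $n_v=\#(F\cap(v+B_{2s}))$ and $Y=Nn_v$. The $k$th factorial moment of $\mu_Y$ involves $k$ window points and two further points of $F$, with at most $(k+2)^2$ patterns of coincidence. If the point counted by $n_v$ is not one of the window points, it contributes a factor $Cs^d$. Otherwise that window point has weight $\kappa e^{-dt}\le\kappa s^d$. The moment density is thus at most
$$Cs^d(k+2)^2(k+2)!\,(\kappa/4)^k\le Cs^dk!\,\kappa^k,$$
and (2.4) holds with $c=Cs^d$. At most $CN(se^t)^d$ of the $n_v$ are positive. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\int_Q|\zeta|\iota\Big)^2\le Ce^{-2dt}(se^t)^d\sum_v\mathbb E\,Nn_v\bar\zeta_v^2\le Cs^{2d}|g|_{R_0}^2 .$$
Finally, (2.4) with $v=0$ bounds $\mathbb E|\zeta(0)|\iota(0)$. ∎

The next result says that the past can be erased in any fixed window.

**Proposition 2.5.** *There is a point process $\widetilde\Gamma$ on $\mathbb R^d$, with $k$th factorial moment density at most $C^k$, that has the following property. For each $R$ there is $c_R\in(0,1)$ such that, for each $F\in\mathcal S$ with $0\notin F$ and all sufficiently large $t$,*
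$$P_t(F,\cdot)\ge c_R\,\mu_{F,t}.$$
*Here $\mu_{F,t}$ is a probability measure under which the trace on $B_R$ is distributed as $\widetilde\Gamma\cap B_R$.*

*Proof.* Take a configuration with period greater than $4b$ and $\Delta<1$. After a slight dilation, none of its periodic subsets has $\Delta=1$. Let $\Gamma$ be a minimal periodic subset with $\Delta<1$. By minimality, each $v\in\Gamma$ is the only point of $\Gamma$ in some set $x+rA$ with $1<r<2$. Hence there is $\eta\in(0,1)$ with three properties:

- the cubes $v+B_\eta$, $v\in\Gamma$, are disjoint;
- each set $x+rA$ with $r\ge1$ contains one of them;
- for each $v$, some set $A_v=x+rA\subset v+B_{4b}$ with $r>1$ misses all the other cubes.

Let $\widetilde\Gamma$ consist of independent uniform points, one in each cube.

Choose $e_0\le1$ with $C_0(2e_0)^d\le\frac12$. For large $t$, the initial points have left $B_{e_0}$ under dilation, and (2.1) shows that $B_{e_0}$ is empty with probability at least $\frac12$. Restart from such a state, and run until size $r=e_0/(R+5b)$.

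Let $k$ be the number of $v\in\Gamma$ with $rv\in B_{4b}$, and put $h^*=kq_+/(q_-r^d)$. Consider the event that $\Pi$ has exactly one point in $r(v+B_\eta)\times(0,1]$ for each such $v$, and no other point in $B_{5b}\times(0,h^*]$. Its probability is positive and does not depend on the state. Call these $k$ points marked.

Every gap filled during the run that meets $B_{e_0}$ contains a marked location. The numbers $\xi$ of the steps whose gaps contain a given marked location add up to at most $1/q_-$. Thus $H\le h^*$ on $B_{e_0}$, and only marked points are inserted there. For $v\in\Gamma\cap B_{R+1}$, the set $rA_v\subset B_{e_0}$ must meet $G_r$, so the marked point of $v$ has been inserted. Conditionally on the event, the trace of $r^{-1}G_r$ on $B_R$ therefore has the required law. ∎

We now use a criterion of Nussbaum [10], following the approach to quasi-compactness in [4]. For a bounded subset $\mathcal V$ of a Banach space, let $\alpha(\mathcal V)$ be the infimum of all $r$ such that finitely many balls of radius $r$ cover $\mathcal V$. Let $\mathcal U$ be the open unit ball. If a bounded operator $P$ satisfies $\limsup\alpha(P^n\mathcal U)^{1/n}\le\vartheta$, then its spectrum in $\{|z|>\vartheta\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

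**Proposition 2.6.** *The operators $P_t$, $t\ge3$, are uniformly bounded on $\mathcal B_0$. There is a decomposition $\mathcal B_0=\mathbb C1\oplus\mathcal E\oplus\mathcal D$ into closed invariant subspaces, stable under complex conjugation, such that:*

*(a) $\mathcal E$ is finite-dimensional, and $e^{dt}P_t=e^{t\Lambda}$ on $\mathcal E$, where the eigenvalues of $\Lambda$ have real parts in $[d/2,d)$;*

*(b) $\|P_t|_{\mathcal D}\|\le Ce^{-\gamma t}$ for some $\gamma>d/2$.*

*Proof.* **Step 1: localization.** Let $g$ be $R_0$-local and $R$ admissible. Put $P_t^Rg(F)=\mathbb E_F[\zeta(0)\chi_R]$, with value zero where the expectation does not exist. By Proposition 2.3, this function is $R$-local. It equals $P_tg(F)$ once $4R\ge\ell$. Proposition 2.4 and Jensen's inequality give
$$|P_t^Rg|_R\le C|g|_{R_0},\qquad|P_t^{2R}g-P_t^Rg|_{2R}\le CR^{-p}|g|_{R_0}.$$
By telescoping,
$$\|P_tg-P_t^Rg\|\le CR^{d-p}|g|_{R_0},\qquad\|P_tg\|\le C\max(1,s)^d|g|_{R_0}.\tag{2.5}$$
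So the $P_t$ are uniformly bounded on $\mathcal B$ and preserve $\mathcal B_0$.

If $s\le1$, put $K_t^Rg(F)=\mathbf 1\{F\cap B_s=\emptyset\}P_t^Rg(F)$. When $F\cap B_s=\emptyset$, the measure $P_t(F,\cdot)$ is regular in $B_{2R_0}$ by (2.1). Together with the third bound of Proposition 2.4, this gives
$$\sup|K_t^Rg|\le|g|_{R_0},\qquad\|P_tg-K_t^Rg\|\le C(R^{d-p}+R^ds^d)|g|_{R_0}.\tag{2.6}$$

**Step 2: the essential spectrum.** Let $\mathcal V_R$ be the set of $R$-local functions bounded by one. For large $t$, let $R=R(t)$ be the largest power of two with $4R<e^{t/8}$. Apply (2.6) to the local summands with $s\le1$, and (2.5) to the others. We obtain
$$P_t\mathcal U\subset Ce^{-7dt/8}\mathcal U+\mathcal V_{R(t)}.\tag{2.7}$$

Fix $R_0$ and a large $t$. We claim that the functions $\mathbf 1\{\ell>4R\}K_t^Rg$, $g\in\mathcal V_{R_0}$, form a relatively compact set. Any sequence in $\mathcal V_{R_0}$, viewed as functions of the trace on $B_{R_0}$, has a subsequence $(g_n)$ that converges weak* in $L^\infty$ of the unit rate Poisson law. For $F\cap B_s=\emptyset$, the trace on $B_{R_0}$ under $P_t(F,\cdot)$ is absolutely continuous with respect to that law. Hence $K_t^Rg_n$ converges pointwise and boundedly.

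The traces on $B_R$ of measures with $\ell>4R$ that are regular in $B_R$ are uniformly absolutely continuous with respect to the Poisson law. Indeed, the number of points is tight, and the density is bounded for each given number. By Egorov's theorem, the convergence on $\{\ell>4R\}$ holds in $|\cdot|_R$. This proves the claim.

The operator $P_{t/8}$ annihilates functions supported on $\{\ell\le4R\}$. So (2.6) yields $\alpha(P_{9t/8}\mathcal V_{R_0})\le C(R_0)e^{-7dt/8}$. In particular,
$$\alpha(P_t\mathcal V_{R_0})\le C(R_0)e^{-3dt/4},\qquad t\ge3.$$
Choose $T$ so large that the factor in (2.7) is at most $\vartheta=e^{-3dT/4}$, and put $P=P_T$. Iteration gives
$$P^n\mathcal U\subset\vartheta^n\mathcal U+\sum_{i<n}\vartheta^iP^{n-1-i}\mathcal V_{R(T)},$$
whence $\alpha(P^n\mathcal U)\le Cn\vartheta^n$. The same bound holds in $\mathcal B_0$, up to a factor two, and Nussbaum's criterion applies.

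**Step 3: the unit circle.** Let $|\omega|=1$ and $g\in\mathcal V_{R_0}$. Since $P$ is power bounded, the averages $h_n=n^{-1}\sum_{k=1}^n\omega^{-k}P^kg$ converge to the spectral projection $h$ of $g$ at $\omega$, and $Ph=\omega h$. Along a subsequence, they converge almost everywhere for all regular measures. Let $D\le2$ be the diameter of the smallest closed set that contains the values of $h$ almost everywhere for all regular measures.

Take $F,F'$ outside a set that is null for all regular measures. Let $R\ge\max(R_m,2R_0)$, and let $\mu,\mu'$ be the measures of Proposition 2.5 for a common large $t\in T\mathbb N$. The $R$-local functions $P_{kT}^Rg$ have the same integral under $\mu$ and $\mu'$. The estimate (2.3) holds for $\widetilde\Gamma$ with a different constant, so $\chi_R=0$ has probability at most $CR^{-2p}$ under both measures. It follows that $|\int h\,d\mu-\int h\,d\mu'|\le CR^{-2p}$. Since $Ph=\omega h$,
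$$|h(F)-h(F')|\le c_R\,CR^{-2p}+(1-c_R)D .$$
Taking the supremum gives $D\le CR^{-2p}$, and so $D=0$. By density, the only spectral value on the unit circle is $1$, and its spectral subspace consists of the constants.

**Step 4: the decomposition.** Let $\mathcal E$ and $\mathcal D$ be the spectral subspaces of $P$ for $e^{-dT/2}\le|z|<1$ and for $|z|<e^{-dT/2}$. All $P_t$ commute with $P$, so these subspaces are invariant, and (b) follows. On $\mathcal E$, the $P_t$ are invertible and extend to a one-parameter group. The functionals $g\mapsto\int g\,d\mu$ with regular $\mu$ separate points, and $t\mapsto\int P_tg\,d\mu$ is measurable. A measurable one-parameter matrix group has a generator, which gives (a). ∎

We write $\pi(g)$ for the constant component of $g$ and $g_{\mathcal E}$ for its component in $\mathcal E$. There is $\delta\in(0,\frac12)$ such that $\|P_tg-\pi(g)\|\le Ce^{-\delta t}\|g\|$.

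### 2.4 The fluctuations created in one stage

From now on, the functions $g$ are real. Fix $\tau\ge3$ such that no two distinct eigenvalues of $\tau\Lambda$ differ by a multiple of $2\pi i$. For $g\in\mathcal B_0$ and a Lipschitz function $\varphi$, put
$$S_t(g)=S_t(g;\varphi)=e^{dt}\int\varphi(x)\,g(F_t-e^tx)\,dx .$$
Then $\|S_t(g)\|_2\le Ce^{dt}\|g\|$ for $t\ge t_0$. The Markov property gives $\mathbb E[S_{t+u}(g)\mid\mathcal F_t]=e^{du}S_t(P_ug)$. For $t\ge t_0+\tau$, put
$$M_t(g)=S_t(g)-\mathbb E[S_t(g)\mid\mathcal F_{t-\tau}].$$
If $t-n\tau\in[t_0,t_0+\tau)$, then
$$S_t(g)=\sum_{k=0}^{n-1}e^{dk\tau}M_{t-k\tau}(P_{k\tau}g)+e^{dn\tau}S_{t-n\tau}(P_{n\tau}g).\tag{2.8}$$

**Proposition 2.7.** *(a) We have $\|M_t(g)\|_2\le Ce^{dt/2}\|g\|$ and*
$$\Big\|S_t(g)-e^{dt}\pi(g)\int\varphi\Big\|_2\le Ce^{(d-\delta)t}\|g\|.\tag{2.9}$$

*(b) There is a nonnegative quadratic form $\nu$ on $\mathcal B_0$, not depending on $\varphi$, $f$ or $n_0$, with the following property. Given $\mathcal F_{t-\tau}$, the conditional variance and characteristic function of $e^{-dt/2}M_t(g)$ converge in $L^1$ to those of $\mathrm N(0,\nu(g)\int\varphi^2)$.*

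*(c) If $h\in\mathcal E$ and $\nu(h)=0$, then $e^{-dt/2}\|M_t(h)\|_2$ tends to zero exponentially fast.*

*Proof.* (a) Let $g$ be $R_0$-local. Start the coupling from $F=F_{t-\tau}$, which has period $\ell=e^{t-\tau}$, and define $\zeta$ with running time $\tau$. Then
$$S_t(g)=e^{d\tau}\int_{\mathbb T_\ell}\varphi(x/\ell)\zeta(x)\,dx.$$
For an admissible $R_1$, write
$$\zeta=\zeta\chi_{R_1}+\sum_{R\ge R_1}\zeta(\chi_{2R}-\chi_R).$$
Given $F$, the term with index $R$ has a range of dependence at most $4R$. This follows from Proposition 2.3, and it is trivial if $\ell\le8R$.

Divide the torus into $O(\ell^d)$ cubes of side between $\frac12$ and $1$. By Proposition 2.4, the first term and the sum contribute to $\|M_t(g)\|_2$ at most
$$Ce^{dt/2}R_1^{d/2}\sup_y[\zeta(y+\cdot)]\qquad\text{and}\qquad Ce^{dt/2}R_1^{d/2-p}|g|_{R_0},\tag{2.10}$$
respectively. Taking $R_1\le CR_0$ and summing over local summands gives the first bound. Then (2.9) follows from (2.8), applied to $g-\pi(g)$.

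(b) Choose $R$-local functions $g_R$ with $\sup|g_R|\le R^d$ and $\|g-g_R\|\to0$ as $R\to\infty$. Let $M_t^R$ be obtained from $M_t(g_R)$ by replacing $\zeta$ with $\zeta\chi_{2R}$. By (a) and (2.10),
$$e^{-dt/2}\|M_t(g)-M_t^R\|_2\le C(\|g-g_R\|+R^{-1}).\tag{2.11}$$
For periods greater than $32R$, put
$$w_R(F)=e^{2d\tau}\int_{B_{4R}}\operatorname{Cov}_F\big((\zeta\chi_{2R})(0),(\zeta\chi_{2R})(y)\big)\,dy,$$
and put $w_R=0$ otherwise. This function is $8R$-local and bounded by $CR^{3d}$. If $\ell>32R$, the conditional variance of $M_t^R$ equals $S_{t-\tau}(w_R;\varphi^2)+O(R^Ce^{(d-1)t})$, because $\varphi$ is Lipschitz. With $\nu_R=e^{-d\tau}\pi(w_R)$, (2.9) gives
$$\Big\|e^{-dt}\operatorname{Var}(M_t^R\mid\mathcal F_{t-\tau})-\nu_R\int\varphi^2\Big\|_2\le CR^Ce^{-\delta t}.\tag{2.12}$$

For fixed $R$, the variable $M_t^R$ is conditionally a sum of $O(e^{dt})$ bounded variables with a bounded range of dependence. Each of its conditional cumulants is therefore $O(e^{dt})$, uniformly in $F$. With (2.12), this proves the assertion for $M_t^R$, with $\nu_R$ in place of $\nu(g)$. By (2.11) with $\varphi=1$, the sequence $\sqrt{\nu_R}$ is Cauchy. Put $\nu(g)=\lim\nu_R$. Then (2.11) transfers the assertion to $M_t(g)$. As a limit of quadratic forms, $\nu$ is a quadratic form.

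(c) By density, some finite-dimensional space of bounded local functions is projected along $\mathcal D$ bijectively onto $\mathbb R1\oplus\mathcal E$. Let $h^u$ be its element with projection $(P_u|_{\mathcal E})^{-1}h$. Then
$$\sup|h^u|\le Cu^Ce^{du/2},\qquad\|h-P_uh^u\|\le Cu^Ce^{-(\gamma-d/2)u}.$$
Put $u=\log R$ and $h_R=P_u^Rh^u$. By (2.5), there is $\eta\in(0,1)$ such that $\|h-h_R\|\le CR^{-\eta}$, and $\sup|h_R|\le R^d$ for large $R$. Use these approximations in (b). Since $\nu(h)=0$, (2.11) gives $\nu_R\le CR^{-2\eta}$. Hence
$$e^{-dt}\|M_t(h)\|_2^2\le CR^{-2\eta}+CR^Ce^{-\delta t}.$$
Now take $R$ of order $e^{ct}$ with a small $c>0$. ∎

### 2.5 The expansion at a fixed gap size

**Proposition 2.8.** *There is a linear map $W:\mathcal E\to L^2$, depending linearly on $\varphi$, such that*
$$U_t(g):=S_t(g)-e^{dt}\pi(g)\int\varphi-W(e^{t\Lambda}g_{\mathcal E})$$
*satisfies $\|U_t(g)\|_2\le Ct^Ce^{dt/2}\|g\|$. For each $g\in\mathcal B_0$ there are $\beta\in\{0,\frac12,\frac32,\dots\}$ and $\sigma_0\ge0$, not depending on $\varphi$, $f$ or $n_0$, such that*
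$$t^{-\beta}e^{-dt/2}U_t(g)\xrightarrow{\mathcal D}\mathrm N\Big(0,\sigma_0^2\int\varphi^2\Big)\quad\text{(mixing)}.$$
*If $\sigma_0=0$, then $\|U_t(g)\|_2=o(e^{dt/2})$.*

*Proof.* Error terms in this proof refer to the $L^2$-norm. Split $\mathcal E=\mathcal E_+\oplus\mathcal E_c$, according as the eigenvalues of $\Lambda$ have real part greater than or equal to $d/2$. Write $g=\pi(g)+g_++g_c+g_-$ with $g_-\in\mathcal D$.

For $h\in\mathcal E$, the process $\widetilde S_t(h)=S_t(e^{-t\Lambda}h)$ is a martingale. This is immediate for time differences of at least $3$, and the tower property gives the rest. Moreover,
$$\widetilde S_t(h)-\widetilde S_{t-\tau}(h)=M_t(e^{-t\Lambda}h).$$

For $h\in\mathcal E_+$, these increments are exponentially small by Proposition 2.7(a). Let $W(h)$ be the $L^2$-limit of the martingale. Using (2.8) for $g_-$, we obtain
$$U_t(g_++g_-)=\sum_{k\in\mathbb Z:\ t+k\tau\ge t_0+\tau}M_{t+k\tau}(h_k)+o(e^{dt/2}),$$
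where $h_k=-e^{-k\tau\Lambda}g_+$ for $k\ge1$ and $h_{-k}=e^{dk\tau}P_{k\tau}g_-$ for $k\ge0$.

The numbers $e^{dk\tau/2}\|h_k\|$ decay exponentially in $|k|$. Truncate the sum and apply Proposition 2.7(b) by successive conditioning. It follows that $e^{-dt/2}U_t(g_++g_-)$ converges in distribution, together with its second moment, to $\mathrm N(0,\sigma_1^2\int\varphi^2)$, where $\sigma_1^2=\sum_ke^{dk\tau}\nu(h_k)$.

To treat $g_c$, let $J$ be a projection of $\mathcal E_c$ onto its subspace $\{\nu=0\}$. Put $t_k=t_0+k\tau$ and
$$W(h)=\widetilde S_{t_0}(h)+\sum_{k\ge1}M_{t_k}(Je^{-t_k\Lambda}h),\qquad h\in\mathcal E_c .$$
The series converges by Proposition 2.7(c). Let $\Psi(u)=(1-J)e^{u(\Lambda-d/2)}g_c$ and $t_n\le t<t_{n+1}$. Then
$$e^{-dt/2}U_t(g_c)=\sum_{k=1}^ne^{-dt_k/2}M_{t_k}\big(\Psi(t-t_k)\big)+O(1).\tag{2.13}$$
The error consists of the tail of the series, which is $o(1)$, and of the martingale increment over $[t_n,t]$. The norm of that increment is at most the norm of the increment over $[t_n,t_{n+1}]$. In particular, the error is $o(1)$ if $\Psi\equiv0$.

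The bound for $\|U_t(g)\|_2$ now follows. If $\Psi\equiv0$, the remaining assertions hold with $\beta=0$ and $\sigma_0=\sigma_1$.

Otherwise, $\Psi(u)=u^l\sum_\omega e^{i\omega u}\Psi_\omega+O((1+u)^{l-1})$ for some $l\in\mathbb N_0$ and finitely many $\Psi_\omega\ne0$. The Hermitian extension of $\nu$ is positive definite on the complexified range of $1-J$. By the choice of $\tau$, terms with different frequencies average out, and
$$t^{-2l-1}\sum_{k=1}^n\nu\big(\Psi(t-t_k)\big)\longrightarrow\sigma_0^2:=\frac{\sum_\omega\nu(\Psi_\omega)}{(2l+1)\tau}>0 .$$
The convergence in Proposition 2.7(b) is uniform on bounded subsets of the finite-dimensional space $\mathcal E_c$. On such sets, it also implies uniform integrability of $e^{-dt_k}M_{t_k}(h)^2$. After division of (2.13) by $t^{l+1/2}$, the sum of the conditional variances therefore converges, and Lindeberg's condition holds. The martingale central limit theorem [3, Corollary 3.1] gives the assertion with $\beta=l+\frac12$.

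Both arguments apply after conditioning on an event in some fixed $\mathcal F_u$, so the convergence is mixing. ∎

We now choose $g$. Let $\psi$ be smooth and supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,d-1$. Put $g_0(F)=\sum_{z\in F}\psi(z)$. Point counts have uniformly bounded moments under regular measures, so truncation shows that $g_0\in\mathcal B_0$.

Let $\theta=\pi(g_0)$ and $N_t(\varphi)=\sum_{i\le N_t}\varphi(X_i)$. For $\varphi\in C^d(\mathbb T)$, Taylor's formula gives
$$|S_t(g_0;\varphi)-N_t(\varphi)|\le Ce^{-dt}N_t,\qquad S_t(g_0;1)=N_t .\tag{2.14}$$
The sets $X_i-e^{-t}\overline A$, $i\le N_t$, cover $\mathbb T$. Hence $N_t\ge e^{dt}$ and $\theta\ge1$.

**Proposition 2.9.** *For $g=g_0$ we have $\sigma_0>0$.*

*Proof.* Suppose that $\sigma_0=0$, and let $\eta>0$. By the Cayley–Hamilton theorem, some difference operator $y(t)+\sum_{j=1}^ka_jy(t-j\eta)$ annihilates $e^{dt}$ and all entries of $e^{t\Lambda}$. Apply it to $N_t$. By Proposition 2.8, $N_t$ differs from an $\mathcal F_{t-\eta}$-measurable variable by $o(e^{dt/2})$ in $L^2$. It is therefore enough to show that, for some $\eta$,
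$$\liminf_{t\to\infty}e^{-dt}\,\mathbb E\operatorname{Var}(N_t\mid\mathcal F_{t-\eta})>0 .\tag{2.15}$$

Start from $F=F_{t-\eta}$ and run until size $r=e^{-\eta}>\frac12$. Consider the components, in the torus, of the union of all gaps of $F$ of size greater than $r$. Every step takes place within one component. Almost surely, distinct critical sets of radius at most one have distinct radii, modulo the period. So the evolution in a component is determined by $F$ and by $\Pi$ over that component. Given $F$, the numbers of points inserted in different components are thus independent.

Call a component *large* if its lift to $\mathbb R^d$ has diameter greater than $120b$, and *small* otherwise. Every gap of size greater than $r$ is eventually hit. Hence each point of a component lies within distance $4b$ of all points of some critical subset of $F\cup\Xi_{1/2}$ with radius in $(r,1]$. If a large component meets a given unit cube, there are thus four disjoint such sets within bounded distance of the cube. By (2.2) and Proposition 2.1(c), this has probability at most $C\eta^4$. By the Cauchy–Schwarz inequality, the expected number of points inserted in large components is at most $C\eta^2e^{dt}$.

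By (2.9), the expected number of steps of size greater than $e^{-\eta/2}$ is asymptotically $\theta(e^{-d\eta/2}-e^{-d\eta})e^{dt}$. Fix $\eta$ so small that this exceeds twice the preceding bound. By (2.1), each small component receives at most $C_1$ points in conditional mean, for some constant $C_1$. So the expected number of small components containing a gap of size $e^{-\eta/2}$ is at least a positive multiple of $e^{dt}$.

In such a component, fix an integer $k\ge C_1+1$ and nested gaps $A_0\supset\dots\supset A_{k-1}$, where $A_i$ has size $e^{-\eta/2-i\eta/(2k)}$. If $A_{i-1}$ is still empty, the $i$th point inserted in the component avoids $A_i$ with conditional probability at least $c=q_-(1-e^{-d\eta/(2k)})$. The component thus receives at least $k$ points with probability at least $c^{k-1}$. Its count has conditional variance at least $c^{k-1}$, and (2.15) follows. ∎

### 2.6 From fixed gap size to fixed sample size

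As in [5], we finally need to know that a small random change of the index is harmless. Write $U_t=U_t(g_0)$.

**Proposition 2.10.** *For each $c\in(0,1)$ and $\varphi\in C^d(\mathbb T)$,*
$$\sup_{|u|\le e^{-ct}}|U_{t+u}-U_t|=o_{\mathbb P}(e^{dt/2}).$$

*Proof.* Let $0<u\le1$ and $\eta>0$. For a run started in $\mathcal S$, consider the field
$$\zeta_u(x)=e^{d(3+u)}g_0\big(e^{3+u}(G_{e^{-3-u}}-x)\big)-e^{3d}g_0\big(e^3(G_{e^{-3}}-x)\big).$$
On $Q$ we have $|\zeta_u|\le C\,\#(G_{e^{-4}}\cap B_2)\,(u+\mathbf 1_I)$. Here $I$ is the event that a step of size in $(e^{-3-u},e^{-3}]$ inserts a point in $B_2$. If the start is regular in $B_{4b}$, then $I$ has measure at most $Cu$, by (2.2) and Proposition 2.1(c). Hölder's inequality gives $[\zeta_u]\le C_\eta u^{1/2-\eta}$.

Put $h_u=e^{d(3+u)}P_{3+u}g_0-e^{3d}P_3g_0$ and $D=S_{t+u}(g_0)-S_t(g_0)$. Then
$$U_{t+u}-U_t=\big(D-\mathbb E[D\mid\mathcal F_{t-3}]\big)+U_{t-3}(h_u).$$
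Apply the decompositions behind (2.5) and (2.10) to $\zeta_u$. For $R\ge R_m$, they give
$$\|h_u\|+e^{-dt/2}\big\|D-\mathbb E[D\mid\mathcal F_{t-3}]\big\|_2\le CR^d\big(u^{1/2-\eta}+R^{-p}\big).$$
Choose $m$ so that $p\ge1/\eta$, and take $R$ of order $u^{-\eta}$. After renaming $\eta$, Proposition 2.8 yields
$$\|U_{t+u}-U_t\|_2\le C_\eta\,t^Ce^{dt/2}u^{1/2-\eta}.$$

Subdivide $[t-e^{-ct},t+e^{-ct}]$ dyadically, down to a mesh of order $e^{-dt}$. At mesh $u$ there are $2e^{-ct}/u$ increments, so their maximum has $L^2$-norm at most $C_\eta t^Ce^{dt/2}e^{-ct/2}u^{-\eta}$. Summing over the $O(t)$ levels, with $\eta<c/(2d)$, proves the assertion on the finest grid.

Between neighbouring grid points, the terms subtracted from $S_t(g_0)$ in the definition of $U_t$ vary by $O_{\mathbb P}(1)$, uniformly. The case $\varphi=1$ therefore shows that
$$\text{the largest increment of $N$ between neighbouring grid points is }o_{\mathbb P}(e^{dt/2}).\tag{2.16}$$
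Together with (2.14), this controls the oscillation of $U$ between grid points. ∎

*Proof of Theorem 1.1.* For (a), we may add a constant to $\varphi$ and assume $\varphi\ge0$. By (2.9), (2.14) and Chebyshev's inequality,
$$\mathbb P\Big(\Big|e^{-dt}N_t(\varphi)-\theta\int\varphi\Big|>e^{-\delta t/2}\Big)\le Ce^{-\delta t}.$$
Apply the Borel–Cantelli lemma along $t=(2/\delta)\log k$, and use monotonicity in $t$. Almost surely,
$$e^{-dt}N_t(\varphi)=\theta\int\varphi+O(e^{-\delta t/2}).$$
Put $T_n=-\log\Delta_n$. Then $N_{T_n}\le n<N_t$ for every $t>T_n$, and (a) follows with $\varepsilon=\delta/(2d)$.

For (b), put $s_n=d^{-1}\log(n/\theta)$. By (a), $T_n-s_n=O(e^{-\delta s_n/2})$ almost surely. Proposition 2.10 with $c=\delta/4$, together with (2.14) and (2.16), gives
$$\sum_{i=1}^n\varphi(X_i)=\theta e^{dT_n}\int\varphi+W\big(e^{T_n\Lambda}(g_0)_{\mathcal E}\big)+U_{s_n}+o_{\mathbb P}(\sqrt n).$$
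Since $e^{dT_n}=1/V_n$, the Jordan form of $\Lambda$ turns the second term into the sum in (1.2). The $\lambda_j$ are eigenvalues of $\Lambda/d$. Propositions 2.8 and 2.9 complete the proof, with $\sigma=\sigma_0\theta^{-1/2}d^{-\beta}>0$. ∎

*Proof of Corollary 1.2.* For (a) and (b), take $\varphi=1$ in (1.2), multiply by $V_n$, and use Theorem 1.1(a).

For (c), let $\varphi=1$, or let $\varphi\ne0$ have integral zero. If the assertion fails, then $Z_n(\varphi)+w_n\to0$ in probability, where $w_n$ is the sum over $j$ in (1.2), divided by $\sqrt n(\log n)^\beta$. In particular, $(w_n)$ is tight.

A random trigonometric sum $\Phi$ with $\Phi(\log n)\to0$ in probability vanishes almost surely. To see this, evaluate it at $\log\lfloor ne^{k\eta}\rfloor$ for a small $\eta$ and finitely many $k$, and invert a Vandermonde matrix. Proceeding downwards from the highest order, we find that all terms of $w_n$ of unbounded order vanish.

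Thus $w_n=\Phi(\log n)+o_{\mathbb P}(1)$ for some $\Phi$. So $w_n$, and hence $Z_n(\varphi)$, converges in probability along a subsequence. This contradicts mixing convergence to a nondegenerate law. ∎

## 3 Concluding remarks

1) The sum over $j$ in (1.2) cannot be omitted. Let $d=n_0=1$ and $A=(0,1)$, and put $\phi(\lambda)=\mathbb E[Y^\lambda+(1-Y)^\lambda]$, where $Y$ has density $q$. Summation over the generations of subintervals gives
$$\int_0^\infty\lambda e^{-\lambda t}\,(\mathbb EN_t-1)\,dt=\frac1{1-\phi(\lambda)},\qquad\operatorname{Re}\lambda>1 .$$
By Proposition 2.8, each root $\lambda\ne1$ of $\phi(\lambda)=1$ with real part greater than $\frac12$ equals some $\lambda_j$ with $\mathbb EW_j(1)\ne0$. If $q$ puts almost all its mass near $\frac12$, Rouché's theorem yields a root near $1+2\pi i/\log2$. Then Corollary 1.2(b) applies, which is the phenomenon found in [8]. For $q\equiv1$, (1.1) has the form of Corollary 1.2(a) with $\theta=2$, $\beta=0$ and $\sigma^2=4\log2-\frac52$.

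2) For $d\ge2$ we have not computed $\theta$, $\sigma$, $\beta$ or the $\lambda_j$. In particular, we have not proved that the analogue of (1.1) holds without correction terms. By the proof, it does hold whenever the finite-dimensional space $\mathcal E$ is trivial. We conjecture that this is the case if $A$ is a ball and $q\equiv1$.

3) The proof uses the absence of a boundary and the exact scale invariance of the procedure. It does not cover bounded regions or curved manifolds. Some randomness in the splitting rule is also necessary: if $d=n_0=1$ and each point is placed at the midpoint of a largest gap, then $nV_n$ does not converge.
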